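\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ptwo}{\mathcal{P}_2}
\newcommand{\F}{\mathcal{F}^\lambda}
\newcommand{\sphere}{\mathbb{S}^{d-1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\title{Sliced Wasserstein Barycenters of Gaussian Measures:\\ From Critical Points to Global Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Díaz Martín and Murphy proved that global minimizers of the sliced Wasserstein barycenter functional with Gaussian templates are Gaussian, while its critical points need not be. We extend their theorem to critical points, in every dimension and without isotropy. The value of the functional at a critical point is at most its average value over any field of Gaussians tangent to the support. Consequently, either the critical point is the barycenter, which we show to be unique and nondegenerate, or some open ball meets its support in a nonempty subset of a single Lipschitz hypersurface. The optimality gap is at most a constant times the mass of these thin pieces. In particular, the barycenter is the only absolutely continuous critical point. Examples show that neither the dimension of the exceptional pieces nor the exponent of their mass can be improved. The same dichotomy holds for Student templates, and an approximate version holds for general regular templates. For Gaussian and Student dictionaries, the Gram-matrix criterion for barycentric coordinates is therefore exact on all absolutely continuous queries.
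\end{abstract}

\section{Introduction}
This paper concerns first-order characterizations of optimal transport barycenters. Let $d\geq2$, and let $\Ptwo(\R^d)$ be the set of probability measures with finite second moment. Given \emph{templates} $\nu_1,\dots,\nu_N\in\Ptwo(\R^d)$ and weights $\lambda$ in the probability simplex $\Delta_{N-1}$, a sliced Wasserstein (SW) barycenter is a minimizer of
\begin{equation}\label{eq:F}
\F(\mu)=\frac12\sum_{j=1}^N\lambda_j\,SW_2(\mu,\nu_j)^2,\qquad \mu\in\Ptwo(\R^d).
\end{equation}
The barycentric coding model \citep{BPC,Wer} attaches two tasks to such a functional:
\begin{enumerate}[leftmargin=*]
\item \emph{The Synthesis Problem:} compute a barycenter from its weights.
\item \emph{The Analysis Problem:} find the weights for which a given measure is a barycenter.
\end{enumerate}
\citet{DM} approach both tasks through the equation $\nabla_{W_2}\F(\mu)=0$, so it matters which of its solutions are barycenters. Their Theorem~1 states that if the templates are Gaussian, and one with positive weight is nondegenerate, then every \emph{global minimizer} is Gaussian. Their Example~1, a uniform measure on a sphere, shows that a \emph{critical point} can fail to be Gaussian.

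We show that every such failure has the same geometric cause: somewhere, the support is confined to a hypersurface. Let $\Sigma_\mu$ be the set of points of $\supp\mu$ near which this happens. For Gaussian templates, we prove that the barycenter $\mathcal N(\overline m,S)$ is unique and that every critical point $\mu$ satisfies
\[
\F(\mu)-\min\F\ \leq\ \frac{\Tr S}{2d}\,\mu(\Sigma_\mu).
\]
The measure $\mu$ need not have a density, and its support may be disconnected or have holes.

\paragraph{Related Work.}
\begin{itemize}[leftmargin=*]
\item \emph{Barycenters of Gaussians.} In the classical Wasserstein geometry, the barycenter of nondegenerate Gaussians is determined by the unique positive definite solution of a matrix equation \citep{AC,AE}. SW barycenters go back to \citet{Rabin} and \citet{BRPP}. The sliced matrix equation is due to \citet[Prop.~4]{DM}, who show that a positive definite solution, if there is one, gives a barycenter. We prove that exactly one exists.

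\item \emph{Critical Points of SW Objectives.} For a single target ($N=1$), a critical point equals the target if both have positive densities on a common ball \citep[Lemma~5.7.2]{Bon}, or if the critical point has support $\R^d$ \citep[Prop.~4]{CS}. \citet{TBN} give quantitative versions for comparable densities and for Gaussian candidates. For barycenters, \citet[Cor.~4]{DM} require the support to be a compact convex set that carries all the templates. None of these results allows holes in the support. \citet[Sec.~7]{VKM} asked whether every absolutely continuous critical point equals the target, and \citet[Thm.~1]{CS} gave a counterexample with a hole and a smooth positive target. Our results answer this question positively for all nondegenerate Gaussian targets and finite-variance Student targets, and also for barycenters of them.

\item \emph{Strategies and Techniques.} \citet{CoS} prove that the SW flow converges to an isotropic Gaussian from initial data of finite entropy. They note that their argument does not cover other covariances. Our Proposition~\ref{prop:value} can be viewed as a static, matrix-weighted counterpart of their balance between entropy and second moment. We express it through one-dimensional Stein kernels \citep{Stein}, which are classically known to be quadratic for Pearson laws. Our tangent directions are the paratingent directions of \citet{Bou}. The integrals over equators in the proof of Proposition~\ref{prop:slope} also appear in the Hessian formula of \citet{Vau}, who uses them to bound Riesz energies of limits of discrete local minimizers. Here only first-order stationarity is assumed.
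\end{itemize}

\paragraph{Contributions and Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:crit} bounds the slopes of the one-dimensional transport maps at a critical point, and then the critical value. Section~\ref{sec:gauss} contains the main result, Theorem~\ref{thm:main}, and the examples showing its sharpness. Section~\ref{sec:beyond} treats Student and general templates, and Section~\ref{sec:analysis} applies the results to analysis and synthesis. Each result is followed by a sketch, and complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
Let $\sigma$ be the uniform probability on $\sphere$, so that $\int\theta\theta^\top d\sigma=\frac1d\Id$. Write $\mu^\theta$ for the image of $\mu$ under $x\mapsto x\cdot\theta$, and $Q_\eta$ for the quantile function of $\eta\in\Ptwo(\R)$. The SW distance is the metric given by
\[
SW_2(\mu,\nu)^2=\int_{\sphere}W_2(\mu^\theta,\nu^\theta)^2\,d\sigma(\theta),\qquad W_2(\eta,\eta')^2=\int_0^1|Q_\eta-Q_{\eta'}|^2\,du .
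\]
Let $m_j$ be the mean of $\nu_j$, and set
\[
\overline m:=\sum_{j=1}^N\lambda_jm_j,\qquad R_\theta:=\sum_{j=1}^N\lambda_jQ_{\nu_j^\theta}.
\]
We denote the positive semi-definite and positive definite symmetric matrices by $\mathbb S_+^d$ and $\mathbb S_{++}^d$. We use the conventions $0\cdot\infty=0$ and $1/\infty=0$.

A unit vector $e$ is a \emph{tangent direction} of $\mu$ at $x\in\supp\mu$ if there are points $y_n\neq z_n$ of $\supp\mu$ with
\begin{equation}\label{eq:tangent}
y_n\to x,\qquad z_n\to x,\qquad \frac{z_n-y_n}{|z_n-y_n|}\to e .
\end{equation}
Let $\mathcal T_\mu(x)$ be the set of these directions. A \emph{tangent covariance field} is a Borel map $\Gamma:\R^d\to\mathbb S_+^d$ such that, for $\mu$-a.e.\ $x$, the matrix $\Gamma(x)$ is a finite sum $\sum_it_ie_ie_i^\top$ with $t_i\geq0$ and $e_i\in\mathcal T_\mu(x)$. The \emph{thin part} of the support is
\[
\Sigma_\mu:=\{x\in\supp\mu:\ \mathcal T_\mu(x)\neq\sphere\}.
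\]
Outside $\Sigma_\mu$, a tangent covariance field may take any value in $\mathbb S_+^d$.

By a Lipschitz hypersurface we mean the graph of a Lipschitz function over a hyperplane. A point of the support is thin exactly when, in some ball around it, the whole support lies in one Lipschitz hypersurface (Lemma~\ref{lem:thin}). Thus $\Sigma_\mu$ is relatively open in $\supp\mu$ and Lebesgue-null. It is empty in each of the following cases:
\begin{itemize}[leftmargin=*]
\item $\mu$ is absolutely continuous or, more generally, gives no mass to Lipschitz hypersurfaces;
\item $\supp\mu$ is the closure of an open set, even if $\mu$ is singular.
\end{itemize}

\section{Critical Points and the Geometry of Their Support}\label{sec:crit}

\paragraph{Standing Assumptions:}
As in \citet{DM}, critical points are sought among those $\mu\in\Ptwo(\R^d)$ for which $\mu^\theta$ is non-atomic for $\sigma$-a.e.\ $\theta$. Such a measure has no atoms. On the templates, we assume that each $R_\theta$ is differentiable on $(0,1)$ and that
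\begin{equation}\label{eq:reg}
(\theta,u)\mapsto R_\theta'(u)\ \text{ is continuous and bounded below by some }c_0>0 .
\end{equation}
This holds, for instance, if the measures $\nu_j^\theta$ have positive, uniformly bounded densities that are jointly continuous in the direction and the point. It is automatic in Theorems~\ref{thm:main} and~\ref{thm:student}.

Let $F_\theta$ be the distribution function of $\mu^\theta$. Then $T_\theta:=R_\theta\circ F_\theta$ is the weighted average of the monotone maps from $\mu^\theta$ to the measures $\nu_j^\theta$. By \citet[Prop.~1]{DM},
\[
\nabla_{W_2}\F(\mu)(x)=\tfrac1d\bigl(x-B_\mu(x)\bigr),\qquad B_\mu(x):=d\int_{\sphere}T_\theta(x\cdot\theta)\,\theta\,d\sigma(\theta).
\]
Accordingly, $\mu$ is called a \emph{critical point} if
\begin{equation}\label{eq:crit}
B_\mu(x)=x\qquad\text{for }\mu\text{-a.e. }x .
\end{equation}
Our first step is to differentiate \eqref{eq:crit} along the support. Since $F_\theta$ need not be differentiable, we use its lower derivative
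\[
f_\theta(t):=\liminf_{h\to0}\frac{F_\theta(t+h)-F_\theta(t)}h\in[0,\infty].
\]
It is jointly Borel in $(\theta,t)$, because right-continuity allows us to restrict $h$ to the rationals.

\begin{proposition}\label{prop:slope}
Let $\mu$ be a critical point. For $\mu$-a.e.\ $x$ and every $e\in\mathcal T_\mu(x)$,
\begin{equation}\label{eq:slope}
\int_{\sphere}R_\theta'\bigl(F_\theta(x\cdot\theta)\bigr)\,f_\theta(x\cdot\theta)\,(e\cdot\theta)^2\,d\sigma(\theta)\leq\frac1d .
\end{equation}
\end{proposition}

\textbf{Proof sketch.}
Subtract \eqref{eq:crit} at the points $y_n,z_n$ of \eqref{eq:tangent}. Both points move, so for a fixed $\theta$ the difference quotient of $T_\theta$ need not control its slope at $x\cdot\theta$. We therefore integrate in $\theta$ first. This produces a potential of $\mu$ with a nonnegative kernel of order $|x-v|^{-1}$, to which Fatou's lemma applies.

\medskip
Next, for $u\in(0,1)$, define
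\[
K_\theta(u):=\int_u^1\bigl(R_\theta(v)-\overline m\cdot\theta\bigr)\,dv>0,\qquad \tau_\theta(u):=K_\theta(u)R_\theta'(u).
\]
The function $\tau_\theta$ is the Stein kernel, in the quantile variable, of the one-dimensional barycenter of $\nu_1^\theta,\dots,\nu_N^\theta$.

\begin{proposition}\label{prop:value}
Let $\mu$ be a critical point and $\Gamma$ a tangent covariance field. Then
\begin{align}
\F(\delta_{\overline m})-\F(\mu)&=\frac1{2d}\int|x-\overline m|^2\,d\mu(x)\label{eq:virial}\\
&\geq\int\left[\int_{\sphere}\sqrt{\theta^\top\Gamma(x)\theta\ \,\tau_\theta\bigl(F_\theta(x\cdot\theta)\bigr)}\,d\sigma(\theta)-\frac{\Tr\Gamma(x)}{2d}\right]d\mu(x),\label{eq:value}
\end{align}
where the last integral is well defined in $[-\infty,\infty)$.
\end{proposition}

\textbf{Proof sketch.}
Testing \eqref{eq:crit} against $x-\overline m$ gives \eqref{eq:virial}, and an integration by parts then bounds an average of $1/f_\theta$. Proposition~\ref{prop:slope} bounds an average of $f_\theta$. The arithmetic--geometric mean inequality eliminates $f_\theta$ between the two.

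\section{The Gaussian Case}\label{sec:gauss}
We first identify the barycenter, a step that works for any elliptical family. Let $Z$ be a rotation-invariant random vector with covariance $\Id$, and let $\mathcal E(m,C)$ be the law of $m+C^{1/2}Z$. If $Z$ is Gaussian, then $\mathcal E(m,C)=\mathcal N(m,C)$.

\begin{proposition}\label{prop:bary}
Let $\nu_j=\mathcal E(m_j,S_j)$ with $S_j\in\mathbb S_+^d$ and $\sum_j\lambda_jS_j\in\mathbb S_{++}^d$. Set $a(\theta):=\sum_j\lambda_j\sqrt{\theta^\top S_j\theta}$. The equation
\begin{equation}\label{eq:S}
\int_{\sphere}\frac{a(\theta)}{\sqrt{\theta^\top S\theta}}\,\theta\theta^\top d\sigma(\theta)=\frac1d\Id
\end{equation}
has exactly one solution $S\in\mathbb S_{++}^d$. With $\overline\mu:=\mathcal E(\overline m,S)$, every $\rho\in\Ptwo(\R^d)$ satisfies
\begin{equation}\label{eq:pyth}
\F(\rho)-\F(\overline\mu)=\frac12\int_{\sphere}\frac{a(\theta)}{\sqrt{\theta^\top S\theta}}\,W_2(\rho^\theta,\overline\mu^\theta)^2\,d\sigma(\theta).
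\end{equation}
In particular, $\overline\mu$ is the unique minimizer of $\F$.
\end{proposition}

\textbf{Proof sketch.}
Minimize over positive semi-definite covariances. Because $a$ extends to a norm, the first-order conditions cannot hold at a singular matrix. Identity \eqref{eq:pyth} follows from \eqref{eq:S} by expanding the squares.

\begin{theorem}\label{thm:main}
Let $\nu_j=\mathcal N(m_j,S_j)$ with $\sum_j\lambda_jS_j\in\mathbb S_{++}^d$. Then $\F$ has a unique minimizer, the nondegenerate Gaussian $\overline\mu=\mathcal N(\overline m,S)$ given by \eqref{eq:S}. Moreover, every critical point $\mu$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every tangent covariance field $\Gamma$,
\begin{equation}\label{eq:compare}
\F(\mu)\leq\int\F\bigl(\mathcal N(\overline m,\Gamma(x))\bigr)\,d\mu(x).
\end{equation}
\item The optimality gap satisfies
\begin{equation}\label{eq:gap}
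\F(\mu)-\F(\overline\mu)\leq\frac{\Tr S}{2d}\,\mu(\Sigma_\mu).
\end{equation}
\item $\mu=\overline\mu$ if and only if $\Sigma_\mu=\emptyset$. In particular, $\overline\mu$ is the only absolutely continuous critical point.
\end{enumerate}
\end{theorem}

\textbf{Proof sketch.}
For Gaussian templates, $\tau_\theta$ is the constant $a(\theta)^2$. The bracket in \eqref{eq:value} then equals $\F(\delta_{\overline m})-\F(\mathcal N(\overline m,\Gamma(x)))$, which gives (i). For (ii) and (iii), take $\Gamma=0$ on $\Sigma_\mu$ and $\Gamma=S$ elsewhere.

\medskip
Theorem~\ref{thm:main} contains \citet[Thm.~1]{DM}, and it allows every template to be degenerate. The first example below shows that thin supports must be excluded for \emph{every} Gaussian dictionary. It extends the critical point on a line found by \citet[Prop.~5.1]{VKM} for an isotropic target.

\begin{example}\label{ex:rank}
Under the hypotheses of Theorem~\ref{thm:main}, for each $1\leq k\leq d-1$ there is a non-minimizing critical point $\mathcal N(\overline m,C_k)$ with $\operatorname{rank}C_k=k$. For $k=d-1$, it gives no mass to sets of Hausdorff dimension less than $d-1$.

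Now let $N=1$ and $\nu_1=\mathcal N(0,\Id)$. Every critical point $\mu$ whose support is a $k$-dimensional $C^1$ submanifold satisfies
\begin{equation}\label{eq:kdim}
SW_2(\mu,\nu_1)^2\leq1-\frac dk\,b_k^2,\qquad b_k:=\int_{\sphere}\sqrt{\theta_1^2+\dots+\theta_k^2}\,d\sigma(\theta),
\end{equation}
and this bound is attained for all $k$ and $d$.
\end{example}

\textbf{Proof sketch.}
Minimize over covariances of rank at most $k$. For \eqref{eq:kdim}, let $\Gamma(x)$ in \eqref{eq:compare} be a multiple of the projection onto the tangent space.

\begin{example}\label{ex:shell}
Let $d=3$, $N=1$ and $\nu_1=\mathcal N(0,\Id)$. There are critical points $\mu_r$ and a constant $c>0$ such that $\eta_r:=\mu_r(\Sigma_{\mu_r})$ is positive, tends to $0$ as $r\to\infty$, and satisfies
\[
\F(\mu_r)-\min\F\geq\frac{c\,\eta_r}{\log^2(1/\eta_r)}\qquad\text{for large }r.
\]
Hence the right-hand side of \eqref{eq:gap} cannot be replaced by $C\mu(\Sigma_\mu)^p$ with $p>1$.
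\end{example}

\textbf{Proof sketch.}
Keep the Gaussian inside the ball of radius $r$. Place the remaining mass on the boundary of this ball and on one larger sphere, whose radius is chosen to make the gradient vanish.

\section{Beyond Gaussian Templates}\label{sec:beyond}
The Student family with $\alpha>2$ degrees of freedom corresponds to $Z=G\sqrt{(\alpha-2)/\chi}$, where $G\sim\mathcal N(0,\Id)$ and $\chi\sim\chi^2_\alpha$ are independent. The condition $\alpha>2$ is exactly that of finite variance.

\begin{theorem}\label{thm:student}
In Proposition~\ref{prop:bary}, let $\mathcal E$ be the Student family with $\alpha>2$ degrees of freedom. Every critical point $\mu$ satisfies
\[
\F(\mu)-\F(\overline\mu)\leq\frac1{2d}\int_{\Sigma_\mu}\left(\Tr S+\frac{|x-\overline m|^2}{\alpha-2}\right)d\mu(x).
\]
In particular, $\mu=\overline\mu$ if and only if $\Sigma_\mu=\emptyset$.
\end{theorem}

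\textbf{Proof sketch.}
Here $\tau_\theta$ is a quadratic function of $R_\theta$. We apply Proposition~\ref{prop:value} with the matching quadratic field $\Gamma$.

\medskip
Some restriction on the templates is needed. In the planar counterexample of \citet{CS}, the target has a smooth positive density comparable to $|x|^{-5}$ at infinity, just like the Student law with $\alpha=3$. For general templates, the gap is controlled by how far the Stein kernels are from being constant.

\begin{theorem}\label{thm:general}
For any templates satisfying \eqref{eq:reg}, let
\[
\varepsilon:=\sup_{\theta\in\sphere}\left(1-\frac{\bigl(\int_0^1\sqrt{\tau_\theta}\,du\bigr)^2}{\int_0^1\tau_\theta\,du}\right)\in[0,1].
\]
Every critical point $\mu$ with $\Sigma_\mu=\emptyset$ satisfies
$\F(\mu)-\inf\F\leq\varepsilon\,\bigl(\F(\delta_{\overline m})-\inf\F\bigr)$.
\end{theorem}

\textbf{Proof sketch.}
Apply Proposition~\ref{prop:value} with $\Gamma$ equal to $1-\varepsilon$ times the second-moment matrix of a competitor about $\overline m$.

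\section{The Analysis Problem and Fixed-Point Synthesis}\label{sec:analysis}
Following \citet{DM}, define the fields $U_j^\mu$ and their Gram matrix by
\[
U_j^\mu(x):=\int_{\sphere}\Bigl(x\cdot\theta-Q_{\nu_j^\theta}\bigl(F_\theta(x\cdot\theta)\bigr)\Bigr)\theta\,d\sigma(\theta),\qquad
\mathcal A_{ij}(\mu):=\langle U_i^\mu,U_j^\mu\rangle_{L^2(\mu;\R^d)} .
\]
Their analysis algorithm minimizes $\lambda^\top\mathcal A(\mu)\lambda$ over the simplex, and their synthesis algorithm iterates $\mu\mapsto(B_\mu)_\#\mu$.

\begin{corollary}\label{cor:analysis}
Let the templates and weights be as in Theorem~\ref{thm:main} or Theorem~\ref{thm:student}. Let $\mu$ satisfy the standing assumptions and $\Sigma_\mu=\emptyset$, as every absolutely continuous $\mu\in\Ptwo(\R^d)$ does. Then
\[
\mu\text{ minimizes }\F\text{ on }\Ptwo(\R^d)\quad\Longleftrightarrow\quad\mathcal A(\mu)\lambda=0\quad\Longleftrightarrow\quad(B_\mu)_\#\mu=\mu .
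\]
\end{corollary}

\textbf{Proof sketch.}
Each of the last two conditions is equivalent to \eqref{eq:crit}.

\medskip
The query $\mu$ is not assumed to belong to the family of the templates. This complements \citet[Cor.~4]{DM}, which concerns templates in a compact convex set, requires uniformly Lipschitz transport maps, and certifies optimality among measures on that set.

\section{Conclusions \& Discussion}
For Gaussian and Student dictionaries, stationarity implies global optimality unless the support has a thin part, and that part bounds the error. Our results describe fixed points of the synthesis map. They do not prove that its iterates converge to the barycenter, since absolutely continuous measures can have a limit with thin support. We also leave open which other elliptical families have the same rigidity, and whether \eqref{eq:gap} can be improved by a logarithmic factor.

\appendix
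\section*{Appendices}
Appendix~\ref{app:proofs} proves the results above. It uses three elementary lemmas, which are proved in Appendix~\ref{app:known}.

\section{Proofs of Main Results}\label{app:proofs}
Translating all measures by the same vector preserves the values of $\F$ and the condition \eqref{eq:crit}. We therefore assume throughout that $\overline m=0$, so that $\int_0^1R_\theta\,du=0$. Expanding the squares in \eqref{eq:F} gives, for every $\rho\in\Ptwo(\R^d)$,
\begin{equation}\label{eq:expand}
\F(\delta_0)-\F(\rho)=\int_{\sphere}\int_0^1Q_{\rho^\theta}R_\theta\,du\,d\sigma(\theta)-\frac1{2d}\int|x|^2\,d\rho .
\end{equation}
For $\sigma$-a.e.\ $\theta$, the variable $F_\theta(x\cdot\theta)$ is uniform on $(0,1)$ under $\mu$. In particular, $(x,\theta)\mapsto T_\theta(x\cdot\theta)$ belongs to $L^2(\mu\otimes\sigma)$.

\subsection{Critical Points and the Geometry of Their Support}

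\begin{proof}[Proof of Proposition~\ref{prop:slope}]
Let $\Omega$ be the set of $x\in\supp\mu$ such that $0<F_\theta(x\cdot\theta)<1$ for $\sigma$-a.e.\ $\theta$, the function $\theta\mapsto T_\theta(x\cdot\theta)$ is integrable, and $B_\mu(x)=x$. By Fubini's theorem $\mu(\Omega)=1$, so $\Omega$ is dense in $\supp\mu$. We prove \eqref{eq:slope} for every $x\in\Omega$.

Let $y,z\in\Omega$ be distinct and put $h=z-y$. Take the inner product of $B_\mu(z)-B_\mu(y)=h$ with $h$. Since $T_\theta$ is nondecreasing, we obtain
\begin{equation}\label{eq:secant}
\frac1d=\frac1{|h|^2}\int_{\sphere}\bigl|T_\theta(z\cdot\theta)-T_\theta(y\cdot\theta)\bigr|\,|h\cdot\theta|\,d\sigma(\theta).
\end{equation}

\noindent\emph{Step 1: The case $\mathcal T_\mu(x)=\{e,-e\}$.}
As $\mu$ has no atoms, there are $z_n\in\Omega\setminus\{x\}$ with $z_n\to x$. Along a subsequence, $e_n:=(z_n-x)/|z_n-x|$ converges, necessarily to $e$ or $-e$. Take $y=x$ and $z=z_n$ in \eqref{eq:secant}. For $\sigma$-a.e.\ $\theta$, the integrand divided by $|h|^2$ is
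\[
\frac{T_\theta(z_n\cdot\theta)-T_\theta(x\cdot\theta)}{(z_n-x)\cdot\theta}\,(e_n\cdot\theta)^2 .
\]
By the mean value theorem for $R_\theta$ and the continuity of $F_\theta$ and $R'_\theta$, its lower limit is at least the integrand in \eqref{eq:slope}. Fatou's lemma gives \eqref{eq:slope}.

Since $\mathcal T_\mu(x)$ is symmetric, we may now assume that it contains two non-parallel vectors.

\medskip
\noindent\emph{Step 2: A lower bound for the increments of $T_\theta$.}
Set $R_\theta'(0)=R'_\theta(1):=c_0$. By \eqref{eq:reg}, $R'$ is then lower semicontinuous on $\sphere\times[0,1]$. For $r>0$, define
\[
g_r(\theta):=\min\Bigl\{R_\theta'(u):\ \mu\{v:(v-x)\cdot\theta<-r\}\leq u\leq\mu\{v:(v-x)\cdot\theta\leq r\}\Bigr\}\geq c_0 .
\]
By Fatou's lemma, the left endpoint of this interval is lower semicontinuous in $\theta$ and the right endpoint is upper semicontinuous. Thus, if $\theta_i\to\theta$, every limit point of the corresponding minimizers $u_i$ is admissible for $\theta$. It follows that $g_r$ is lower semicontinuous. Also, for $\sigma$-a.e.\ $\theta$,
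\begin{equation}\label{eq:gr}
g_r(\theta)\uparrow R_\theta'\bigl(F_\theta(x\cdot\theta)\bigr)\qquad\text{as }r\downarrow0 .
\end{equation}
If $y,z\in\Omega$ are within distance $r$ of $x$, the mean value theorem gives, for $\sigma$-a.e.\ $\theta$,
\begin{equation}\label{eq:incr}
\bigl|T_\theta(z\cdot\theta)-T_\theta(y\cdot\theta)\bigr|\geq g_r(\theta)\,\mu\bigl\{v:\ ((y-v)\cdot\theta)\,((z-v)\cdot\theta)<0\bigr\}.
\end{equation}

\noindent\emph{Step 3: Integration over directions.}
Let $e\in\mathcal T_\mu(x)$. By density, the points $y_n,z_n$ in \eqref{eq:tangent} can be chosen in $\Omega$. Put $h_n=z_n-y_n$ and $e_n=h_n/|h_n|$. Fix $r>0$ and a continuous function $\psi$ with $0\leq\psi\leq g_r$, and write $\psi_e(\theta):=\psi(\theta)(e\cdot\theta)^2$. By \eqref{eq:secant}, \eqref{eq:incr} and Tonelli's theorem, for all large $n$,
\[
\int L_n\,d\mu\leq\frac1d,\qquad
L_n(v):=\frac1{|h_n|^2}\int_{\{((y_n-v)\cdot\theta)((z_n-v)\cdot\theta)<0\}}\psi(\theta)\,|h_n\cdot\theta|\,d\sigma(\theta).
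\]
Let $\mathcal I$ be the integral over equators defined in Lemma~\ref{lem:equator}. If $v\neq x$, then $v\notin[y_n,z_n]$ for large $n$. Parts (c) and (a) of that lemma give
\[
L_n(v)=\int_0^1\mathcal I[\psi_{e_n}](y_n-v+th_n)\,dt\longrightarrow\mathcal I[\psi_e](x-v).
\]
Since $\mu(\{x\})=0$, Fatou's lemma yields
\begin{equation}\label{eq:potential}
\int\mathcal I[\psi_e](x-v)\,d\mu(v)\leq\frac1d .
\end{equation}

\noindent\emph{Step 4: Return to the slices.}
Take $\psi\equiv c_0$, and add \eqref{eq:potential} for two non-parallel directions $e',e''\in\mathcal T_\mu(x)$. The function $p\mapsto\mathcal I[\psi_{e'}+\psi_{e''}](p)$ is continuous and homogeneous of degree $-1$. It is positive, because $e'$ and $e''$ cannot both be parallel to $p$. Hence
\[
\int|x-v|^{-1}\,d\mu(v)<\infty .
\]
Now let $e$ and $\psi$ be arbitrary as in Step~3. When $F_\theta$ is continuous, $f_\theta(t)\leq\liminf_n\frac n2\mu^\theta\bigl((t-\frac1n,t+\frac1n)\bigr)$. Fatou's lemma and Tonelli's theorem therefore give
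\begin{align*}
\int_{\sphere}\psi_e(\theta)f_\theta(x\cdot\theta)\,d\sigma(\theta)
&\leq\liminf_{n\to\infty}\int\left(\frac n2\int_{\{|(x-v)\cdot\theta|<1/n\}}\psi_e\,d\sigma\right)d\mu(v)\\
&=\int\mathcal I[\psi_e](x-v)\,d\mu(v)\leq\frac1d .
\end{align*}
The equality follows from Lemma~\ref{lem:equator}(b) by dominated convergence, with a multiple of $|x-v|^{-1}$ as the dominating function.

Being lower semicontinuous and nonnegative, $g_r$ is an increasing limit of nonnegative continuous functions. By monotone convergence, the last bound holds with $g_r$ in place of $\psi$. Letting $r\downarrow0$ and using \eqref{eq:gr} proves \eqref{eq:slope}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
Take the inner product of \eqref{eq:crit} with $x/d$ and integrate. By Fubini's theorem,
\begin{equation}\label{eq:test}
\frac1d\int|x|^2\,d\mu=\int_{\sphere}\int_\R t\,T_\theta(t)\,d\mu^\theta(t)\,d\sigma(\theta)=\int_{\sphere}\int_0^1Q_{\mu^\theta}R_\theta\,du\,d\sigma(\theta).
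\end{equation}
Together with \eqref{eq:expand}, this proves \eqref{eq:virial}.

Abbreviate $u=F_\theta(x\cdot\theta)$ and $f=f_\theta(x\cdot\theta)$. By Lemma~\ref{lem:1d} and \eqref{eq:test}, we have $f>0$ for $\mu\otimes\sigma$-a.e.\ $(x,\theta)$, and
\begin{equation}\label{eq:H}
H(x):=\int_{\sphere}\frac{K_\theta(u)}{f}\,d\sigma(\theta)\qquad\text{satisfies}\qquad\int H\,d\mu\leq\frac1d\int|x|^2\,d\mu .
\end{equation}
Taking nonnegative combinations of \eqref{eq:slope} gives, for $\mu$-a.e.\ $x$,
\[
\int_{\sphere}R_\theta'(u)\,f\ \theta^\top\Gamma(x)\theta\,d\sigma(\theta)\leq\frac{\Tr\Gamma(x)}d .
\]
For every $f\in(0,\infty]$, the arithmetic--geometric mean inequality gives
\[
\sqrt{\theta^\top\Gamma(x)\theta\ \tau_\theta(u)}\leq\frac12R_\theta'(u)\,f\ \theta^\top\Gamma(x)\theta+\frac{K_\theta(u)}{2f}.
\]
Integrating in $\theta$ shows that the bracket in \eqref{eq:value} is at most $H(x)/2$ for $\mu$-a.e.\ $x$. The conclusion follows from \eqref{eq:H}.
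\end{proof}

\subsection{The Gaussian Case}
Extend $a$ to $\R^d$ by $a(v)=\sum_j\lambda_j|S_j^{1/2}v|$. This is a norm, since $\sum_j\lambda_jS_j\in\mathbb S_{++}^d$. Let $q$ be the quantile function of the first coordinate of $Z$, so that $\int_0^1q^2\,du=1$. The projection of $\mathcal E(0,C)$ in direction $\theta$ has quantile function $\sqrt{\theta^\top C\theta}\,q$, and $R_\theta=a(\theta)q$.

Let $G\sim\mathcal N(0,\Id)$. For functions $h$ that are positively homogeneous of degree two, $\E h(G)=d\int h\,d\sigma$. Hence \eqref{eq:expand} gives
\begin{equation}\label{eq:J}
J(C):=2d\bigl[\F(\mathcal E(0,C))-\F(\delta_0)\bigr]=\Tr C-2\,\E\Bigl[a(G)\sqrt{G^\top CG}\Bigr].
\end{equation}
The function $J$ is continuous, and $J(C)\geq\Tr C-2\sqrt{\E[a(G)^2]\,\Tr C}$. It therefore attains its minimum on every nonempty closed subset of $\mathbb S_+^d$.

\begin{lemma}\label{lem:nondeg}
Let $C\in\mathbb S_+^d$ satisfy $J(C)\leq J(tC)$ for all $t>0$ and $J(C)\leq J(C+vv^\top)$ for all $v\in\R^d$. Then $C$ is positive definite and solves \eqref{eq:S}.
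\end{lemma}

\begin{proof}
We have $C\neq0$, because $J(vv^\top)<0=J(0)$ for small $v\neq0$. Thus $w:=a(G)/\sqrt{G^\top CG}$ is defined almost surely. For $t>0$, the inequality $J(C+tvv^\top)\geq J(C)$ reads
\[
|v|^2\geq\E\left[\frac{2a(G)\,(v\cdot G)^2}{\sqrt{G^\top CG+t(v\cdot G)^2}+\sqrt{G^\top CG}}\right].
\]
Let $t\downarrow0$. By monotone convergence, $M:=\E[w\,GG^\top]$ is finite and $M\preceq\Id$. Differentiating $J(tC)$ at $t=1$ gives $\Tr C=\Tr(MC)$. Since $\Id-M$ and $C$ are positive semi-definite, it follows that $(\Id-M)C=0$. So $M$ is the identity on the range of $C$.

The variable $w$ depends only on $G/|G|$, so it is independent of $|G|$. Therefore
\begin{equation}\label{eq:trace}
\Tr M=d\,\E w,\qquad\text{and in particular}\qquad\E w\leq1 .
\end{equation}
Suppose that $e\in\ker C$ is a unit vector, and write $G=G'+\xi e$ with $G'\perp e$. For almost every fixed $G'$,
\[
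w=\frac{a(G'+\xi e)}{\sqrt{G'^\top CG'}}
\]
is a convex function of $\xi$ that tends to $+\infty$ as $\xi\to\pm\infty$. Let $\ell$ be the affine function agreeing with it at $\xi=\pm1$. Then $(w-\ell)(\xi^2-1)$ is continuous, nonnegative and not identically zero. On the other hand, $\ell(\xi)(\xi^2-1)$ has mean zero under $\mathcal N(0,1)$. Hence $\E[w(\xi^2-1)]>0$, that is, $e^\top Me>\E w$.

Choose an orthonormal basis adapted to the range and the kernel of $C$. In this basis all diagonal entries of $M$ are at least $\E w$, and those from the kernel are strictly larger. By \eqref{eq:trace}, the kernel must be trivial. Thus $M=\Id$, which is \eqref{eq:S}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bary}]
By Lemma~\ref{lem:nondeg}, a minimizer of $J$ on $\mathbb S_+^d$ is a positive definite solution of \eqref{eq:S}. Let $S$ be any positive definite solution, and put $s(\theta)=\sqrt{\theta^\top S\theta}$ and $\overline\mu=\mathcal E(0,S)$. For $\rho\in\Ptwo(\R^d)$,
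\[
\frac as\,W_2(\rho^\theta,\overline\mu^\theta)^2=\frac as\int(x\cdot\theta)^2\,d\rho-2\int_0^1Q_{\rho^\theta}R_\theta\,du+\frac as\,\theta^\top S\theta .
\]
Integrating in $\theta$, and using \eqref{eq:S} and \eqref{eq:expand}, gives
\[
\int_{\sphere}\frac as\,W_2(\rho^\theta,\overline\mu^\theta)^2\,d\sigma=2\F(\rho)-2\F(\delta_0)+\frac{\Tr S}d .
\]
The choice $\rho=\overline\mu$ shows that
\begin{equation}\label{eq:gain}
\F(\delta_0)-\F(\overline\mu)=\frac{\Tr S}{2d},
\end{equation}
and \eqref{eq:pyth} follows. The weight $a/s$ is bounded below by a positive constant and $SW_2$ is a metric, so $\overline\mu$ is the unique minimizer. As $S$ is its covariance, $S$ is unique as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first assertion is Proposition~\ref{prop:bary}. Let $\varphi$ be the standard normal density. Then $R_\theta'=a(\theta)/\varphi(q)$, so \eqref{eq:reg} holds. From $\int_z^\infty t\varphi(t)\,dt=\varphi(z)$ we get $K_\theta=a(\theta)\varphi(q)$, and hence $\tau_\theta\equiv a(\theta)^2$. By \eqref{eq:J}, the bracket in \eqref{eq:value} equals
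\[
\int_{\sphere}a(\theta)\sqrt{\theta^\top\Gamma(x)\theta}\,d\sigma(\theta)-\frac{\Tr\Gamma(x)}{2d}=\F(\delta_0)-\F\bigl(\mathcal N(0,\Gamma(x))\bigr).
\]
Proposition~\ref{prop:value} therefore gives (i).

The field equal to $0$ on $\Sigma_\mu$ and to $S$ elsewhere is a tangent covariance field. With $\eta=\mu(\Sigma_\mu)$, part (i) gives $\F(\mu)\leq\eta\F(\delta_0)+(1-\eta)\F(\overline\mu)$. By \eqref{eq:gain}, this is (ii).

If $\Sigma_\mu=\emptyset$, then (ii) and uniqueness give $\mu=\overline\mu$. Conversely, $\overline\mu$ has full support, so $\Sigma_{\overline\mu}=\emptyset$. Finally, $\overline\mu$ is indeed critical: its maps are $T_\theta(t)=a(\theta)t/\sqrt{\theta^\top S\theta}$, so \eqref{eq:crit} follows from \eqref{eq:S}.
\end{proof}

\begin{proof}[Details for Example~\ref{ex:rank}]
Let $C=C_k$ minimize $J$ on the closed set of matrices in $\mathbb S_+^d$ of rank at most $k$. If its rank were less than $k$, Lemma~\ref{lem:nondeg} would apply and make $C$ positive definite, which is impossible. So the rank is $k\geq1$, and almost every projection of $\mu=\mathcal N(0,C)$ is non-atomic.

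For $v,v'\in\R^d$, the matrices $C_t=(\Id+tvv'^\top)C(\Id+tv'v^\top)$ have rank at most $k$. The function $t\mapsto\sqrt{\theta^\top C_t\theta}$ is Lipschitz uniformly in $\theta$, and it is differentiable at $0$ whenever $C\theta\neq0$. We may thus differentiate $J(C_t)$ under the integral at $t=0$, which gives
\[
v\cdot Cv'=d\int_{\sphere}\frac{a(\theta)}{\sqrt{\theta^\top C\theta}}\,(Cv'\cdot\theta)(v\cdot\theta)\,d\sigma(\theta).
\]
This says that $B_\mu(x)=x$ for every $x=Cv'$. So $\mu$ is critical, and it is not the minimizer because it is degenerate.

Now let $N=1$ and $\nu_1=\mathcal N(0,\Id)$. Put $\beta=db_k/k$. For every orthogonal projection $\Pi$ of rank $k$,
\[
2\F\bigl(\mathcal N(0,\beta^2\Pi)\bigr)=\int_{\sphere}(\beta|\Pi\theta|-1)^2\,d\sigma=1-\frac dk\,b_k^2 .
\]
Applying \eqref{eq:compare} with $\Gamma(x)=\beta^2\Pi_x$, where $\Pi_x$ projects onto the tangent space at $x$, proves \eqref{eq:kdim}. By symmetry, $\int(x\cdot\theta)\,\theta\,|\Pi\theta|^{-1}d\sigma=b_kx/k$ for $x$ in the range of $\Pi$. Hence $\mathcal N(0,\beta^2\Pi)$ is critical, and it attains the bound.
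\end{proof}

\begin{proof}[Details for Example~\ref{ex:shell}]
Let $\Psi(t)=\int_t^\infty\varphi$, fix $r\geq1$, and define $\zeta(u)=\Psi^{-1}\bigl((1-u)\Psi(r)\bigr)$ on $[0,1)$. Then $\zeta(0)=r$ and $\zeta'=\Psi(r)/\varphi(\zeta)$. The Mills ratio bound $\Psi(r)/\varphi(r)\geq r/(1+r^2)$ gives
\[
\ell_0:=\zeta'(0)\geq\frac1{2r},\qquad\zeta''=\zeta\,(\zeta')^2\geq r\ell_0^2\geq\frac1{4r}.
\]
By strict convexity, the integral
\begin{equation}\label{eq:root}
\int_0^1\bigl(\zeta(u)-r-\ell u\bigr)(r+\ell u)\,du
\end{equation}
is positive at $\ell=\ell_0$. It tends to $-\infty$ as $\ell\to\infty$, so we can fix $\ell>\ell_0$ at which it vanishes. Put $b=\Psi(r)/\ell$, and note that $b<\varphi(r)$. With $\omega_t$ the uniform probability on $t\,\mathbb S^2$, define
\[
\mu_r:=\nu_1|_{\{|x|<r\}}+2r\bigl(\varphi(r)-b\bigr)\,\omega_r+2(r+\ell)\,b\,\omega_{r+\ell}.
\]

Every projection of $\omega_t$ is uniform on $[-t,t]$. Every projection of the first term has density $\varphi(t)-\varphi(r)$ on $(-r,r)$. Thus $\mu_r^\theta$ has density $\varphi(t)$ for $|t|<r$ and density $b$ for $r<|t|<r+\ell$. In particular, $\mu_r$ is a probability measure. Its monotone map $T=T_\theta$ is odd, equals the identity on $[-r,r]$, and satisfies $T(r+\ell u)=\zeta(u)$. For $x\neq0$ in the support, symmetry gives
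\[
\nabla_{W_2}\F(\mu_r)(x)=\frac x{|x|^3}\int_0^{|x|}\bigl(t-T(t)\bigr)\,t\,dt .
\]
This is zero for $|x|\leq r$. It is also zero for $|x|=r+\ell$, because \eqref{eq:root} vanishes. So $\mu_r$ is critical.

The support is a closed ball together with the outer sphere, and only that sphere is thin. Hence
\[
0<\eta_r=2\Psi(r)(1+r/\ell)\leq6r^2\Psi(r).
\]
For large $r$ this gives $\eta_r\leq e^{-r^2/4}$, that is, $r^2\leq4\log(1/\eta_r)$.

Finally, let $h(u)=\zeta(u)-r-\ell u$. Since $h''\geq1/(4r)$, we have $h(u)-2h(u+\frac13)+h(u+\frac23)\geq1/(36r)$ for $0<u<\frac13$. Integrating gives $\int_0^1|h|\,du\geq1/(216r)$. As $\min\F=0$, the claim follows from
\[
\F(\mu_r)=\Psi(r)\int_0^1h^2\,du\geq\frac{\Psi(r)}{216^2\,r^2}\geq\frac{\eta_r}{6\cdot216^2\,r^4}.\qedhere
\]
\end{proof}

\subsection{Beyond Gaussian Templates}

\begin{proof}[Proof of Theorem~\ref{thm:student}]
Put $\kappa=1/(\alpha-1)\in(0,1)$ and $p(z)=1-\kappa+\kappa z^2$. The first coordinate of $Z$ has a density $\phi$ proportional to $p^{-1-1/(2\kappa)}$. Thus $R_\theta'=a(\theta)/\phi(q)$ satisfies \eqref{eq:reg}. Since $(p\phi)'(z)=-z\phi(z)$ and $p\phi$ vanishes at infinity, we have $K_\theta=a(\theta)p(q)\phi(q)$. Therefore
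\[
\tau_\theta=(1-\kappa)a(\theta)^2+\kappa R_\theta^2 .
\]
Let $\Gamma_0(x)=(1-\kappa)S+\kappa xx^\top$. The Cauchy--Schwarz inequality in $\R^2$ gives
\[
\sqrt{\theta^\top\Gamma_0(x)\theta\ \,\tau_\theta\bigl(F_\theta(x\cdot\theta)\bigr)}\geq(1-\kappa)\,a(\theta)\sqrt{\theta^\top S\theta}+\kappa\,(x\cdot\theta)\,T_\theta(x\cdot\theta).
\]
By \eqref{eq:S} and \eqref{eq:crit}, the $\sigma$-integral of the right-hand side is $\Tr\Gamma_0(x)/d$ for $\mu$-a.e.\ $x$.

Apply Proposition~\ref{prop:value} with $\Gamma=0$ on $\Sigma_\mu$ and $\Gamma=\Gamma_0$ elsewhere. With $V=\int|x|^2d\mu$, we obtain
\[
V\geq\int_{\R^d\setminus\Sigma_\mu}\Tr\Gamma_0\,d\mu=(1-\kappa)\Tr S+\kappa V-\int_{\Sigma_\mu}\Tr\Gamma_0\,d\mu .
\]
Since $\kappa/(1-\kappa)=1/(\alpha-2)$, this rearranges to
\[
\Tr S-V\leq\int_{\Sigma_\mu}\left(\Tr S+\frac{|x|^2}{\alpha-2}\right)d\mu .
\]
By \eqref{eq:virial} and \eqref{eq:gain}, the left-hand side is $2d\,(\F(\mu)-\F(\overline\mu))$. The last assertion, and the criticality of $\overline\mu$, follow exactly as in Theorem~\ref{thm:main}.
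\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\beta(\theta)=\|R_\theta\|_{L^2(0,1)}$. Lemma~\ref{lem:1d} gives $\int_0^1\tau_\theta\,du=\beta(\theta)^2$, and so $\int_0^1\sqrt{\tau_\theta}\,du\geq\sqrt{1-\varepsilon}\,\beta(\theta)$.

Take $\rho\in\Ptwo(\R^d)$ and put $C=\int xx^\top d\rho$. As $\Sigma_\mu=\emptyset$, the constant $\Gamma=(1-\varepsilon)C$ is a tangent covariance field. Since $F_\theta(x\cdot\theta)$ is uniform under $\mu$, Proposition~\ref{prop:value} gives
\[
\F(\delta_0)-\F(\mu)\geq(1-\varepsilon)\left[\int_{\sphere}\beta(\theta)\sqrt{\theta^\top C\theta}\,d\sigma(\theta)-\frac{\Tr C}{2d}\right].
\]
By \eqref{eq:expand} and the Cauchy--Schwarz inequality, the bracket is at least $\F(\delta_0)-\F(\rho)$. Take the supremum over $\rho$ and rearrange.
\end{proof}

\subsection{The Analysis Problem and Fixed-Point Synthesis}

\begin{proof}[Proof of Corollary~\ref{cor:analysis}]
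By Theorems~\ref{thm:main} and~\ref{thm:student} and the criticality of $\overline\mu$, the measure $\mu$ is a minimizer if and only if it is critical. The matrix $\mathcal A(\mu)$ is positive semi-definite, and $\lambda^\top\mathcal A(\mu)\lambda=d^{-2}\int|x-B_\mu(x)|^2d\mu$. So $\mathcal A(\mu)\lambda=0$ is equivalent to \eqref{eq:crit}.

Clearly \eqref{eq:crit} implies $(B_\mu)_\#\mu=\mu$. The converse follows from the descent estimate of \citet[Prop.~3]{DM}, which holds whenever almost every projection of $\mu\in\Ptwo(\R^d)$ is non-atomic:
\[
\F(\mu)\geq\F\bigl((B_\mu)_\#\mu\bigr)+\frac1{2d}\int|x-B_\mu(x)|^2\,d\mu(x).\qedhere
\]
\end{proof}

\section{Well-Known Properties and Identities}\label{app:known}

\begin{lemma}\label{lem:thin}
A point $x\in\supp\mu$ belongs to $\Sigma_\mu$ if and only if some open ball centered at $x$ meets $\supp\mu$ in a subset of a Lipschitz hypersurface.
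\end{lemma}

\begin{proof}
The roles of $y_n$ and $z_n$ in \eqref{eq:tangent} can be exchanged. So $e\notin\mathcal T_\mu(x)$ if and only if there is $\delta\in(0,1)$ such that $|(z-y)\cdot e|\leq(1-\delta)|z-y|$ for all $y,z\in\supp\mu$ at distance less than $\delta$ from $x$. This says that, near $x$, the support is the graph of a Lipschitz function over a subset of $e^\perp$. Such a function has a Lipschitz extension to $e^\perp$.
\end{proof}

\begin{lemma}\label{lem:equator}
For $\psi\in C(\sphere)$ and $p\in\R^d\setminus\{0\}$, let
\[
\mathcal I[\psi](p):=\frac1{|p|\,\mathcal H^{d-1}(\sphere)}\int_{\sphere\cap p^\perp}\psi\,d\mathcal H^{d-2},
\]
where $\mathcal H^k$ denotes Hausdorff measure.
\begin{enumerate}[label=(\alph*)]
\item $\mathcal I[\psi](p)$ is jointly continuous in $\psi$, for the uniform norm, and in $p$.
\item The quantity $\frac1{2\delta}\int_{\{|p\cdot\theta|<\delta\}}\psi\,d\sigma$ is bounded in absolute value by $C_d\|\psi\|_\infty/|p|$, and it tends to $\mathcal I[\psi](p)$ as $\delta\downarrow0$.
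\item If the segment $[p,p+h]$ does not contain $0$, then
\[
\int_{\{(p\cdot\theta)((p+h)\cdot\theta)<0\}}\psi(\theta)\,|h\cdot\theta|\,d\sigma(\theta)=\int_0^1\mathcal I\bigl[\theta\mapsto\psi(\theta)(h\cdot\theta)^2\bigr](p+th)\,dt .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Nearby equators differ by a rotation close to the identity, which gives (a). For (b), use $t=p\cdot\theta/|p|$ as a coordinate on the sphere. Its density is proportional to $(1-t^2)^{(d-3)/2}$, so $\sigma\{|t|<s\}\leq C_ds$ for all $s>0$. The limit follows from the continuity of $\psi$.

For (c), the domain of integration is the set where $h\cdot\theta\neq0$ and $t(\theta):=-(p\cdot\theta)/(h\cdot\theta)$ lies in $(0,1)$. The function $t(\theta)$ is homogeneous of degree zero, so its gradient $-(p+t(\theta)h)/(h\cdot\theta)$ is tangent to the sphere. This gradient does not vanish on the domain. The level set of value $t$ is the equator orthogonal to $p+th$, minus the points where $h\cdot\theta=0$. The coarea formula now gives the identity.
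\end{proof}

\begin{lemma}\label{lem:1d}
Let $\eta\in\Ptwo(\R)$ be non-atomic, with distribution function $F$ and quantile function $Q$, and let $f$ be the lower derivative of $F$. Let $R\in L^2(0,1)$ be $C^1$, strictly increasing and of mean zero, and put $K(u)=\int_u^1R$. Then $f>0$ $\eta$-a.e., and
\[
\int_\R\frac{K(F(t))}{f(t)}\,d\eta(t)\leq\int_0^1QR\,du,\qquad\int_0^1KR'\,du=\int_0^1R^2\,du .
\]
\end{lemma}

\begin{proof}
Since $F$ is continuous, $F(Q(u))=u$ on $(0,1)$. The monotone function $Q$ has a finite derivative at almost every $u$. Fix such a $u$, put $t=Q(u)$, and let $c>Q'(u)$. For small $h>0$ we have $Q(u+h/c)\leq t+h$ and $Q(u-h/c)\geq t-h$. Applying $F$ shows that $f(t)\geq1/c$. Hence $f(Q(u))>0$ and $1/f(Q(u))\leq Q'(u)$. As $Q$ pushes the uniform law to $\eta$, the first integral in the statement is at most $\int_0^1KQ'\,du$.

Let $u_0$ be the zero of $R$. The increments of $Q$ dominate the integrals of $Q'$, and $R(u)$ has the sign of $u-u_0$. By Tonelli's theorem,
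\[
\int_0^1QR\,du=\int_0^1\bigl(Q(u)-Q(u_0)\bigr)R(u)\,du\geq\int_0^1R(u)\int_{u_0}^uQ'(v)\,dv\,du=\int_0^1KQ'\,dv .
\]
Here we used $K(v)=\int_0^v|R|$ for $v<u_0$. With the $C^1$ function $R$ in place of $Q$, the inequality is an equality, which proves the second formula.
\end{proof}

\end{document}
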